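# Sharp Sample Complexity of Compressed Convolutional Neural Networks with Nonlinear Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Si, Zheng and Li (2021) bounded the sample complexity of tensor-compressed convolutional neural networks (CNNs) with linear activations, and left the nonlinear case open. We determine the minimax rate in their model for the ReLU and the leaky ReLU. Suppose that there are $K\ge3$ output channels, $R\ge2$ bottleneck channels, $P$ pooling blocks and $d_A$ parameters in a Tucker or CP kernel. Under a norm bound on the weights, and for sample sizes $n$ above an explicit polynomial threshold, the minimax squared prediction error is of order
$$\sigma^2(KP+d_A\log n)/n.$$
The constants do not depend on the architecture, patches may overlap, and least squares attains the rate. Thus the kernel parameters necessarily cost a factor $\log n$, while the fully-connected weights do not. Without a norm bound the minimax risk is infinite. For common bottleneck blocks, the $K/R$ ratio, which does not affect the risk of the linear model, is the order of the increase in the minimax risk.

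## 1 Introduction

Many efficient CNN blocks arise by stacking the kernels of a layer into a tensor and imposing a low-rank Tucker or CP structure on it (Lebedev et al., 2015; Kim et al., 2016). It is easy to count the parameters saved in this way. It is harder to say how many training samples are saved.

**Sample complexity with linear activations.** Huang et al. (2021) studied this question for a network with one convolution, one average pooling and one fully-connected layer. Let there be $K$ kernels of size $l_1\times\cdots\times l_N$, whose stack has Tucker ranks $(R_1,\dots,R_N,R)$, and $P$ pooling blocks. For a linear activation, their Theorem 2 bounds the squared prediction error of least squares by a multiple of $d^c_{\mathcal M}/n$, where
$$d^c_{\mathcal M}=R\prod_{j=1}^NR_j+\sum_{j=1}^Nl_jR_j+RP .$$
This quantity is free of $K$, whereas the parameter count contains $RK+KP$. They therefore proposed $K/R$ as a measure of model redundancy, and posed the extension of the theorem to nonlinear activations as an open problem.

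**Sample complexity with nonlinear activations.** We solve this problem for the ReLU and the leaky ReLU, with matching upper and lower bounds. Write $d_A$ for the number of kernel parameters.

1. We prove an upper bound for least squares that holds for every sample size and every Lipschitz activation vanishing at zero. For the ReLU and the leaky ReLU, its leading term is $\sigma^2(KP+d_A\log n)/n$ (Theorem 1).

2. We prove a lower bound of the same order, including the logarithm, for all estimators (Theorem 2). The two bounds determine the minimax rate for Tucker, CP and uncompressed kernels (Corollary 1).

3. We deduce that the output channels beyond the first $R$ are not statistically redundant under these activations, and we compute their cost (Corollary 2).

### 1.1 Comparison with other existing works

Like Huang et al. (2021), Du et al. (2018) treat CNNs with linear activations. Cao and Gu (2019) allow nonlinear activations and analyze an efficient algorithm, for a single filter on non-overlapping patches.

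For general ReLU networks, upper bounds of the form "parameters over $n$", up to logarithms, follow from pseudo-dimension or covering estimates (Bartlett et al., 2019; Ou and Bölcskei, 2024). The closest two-sided result known to us is that of Deng, Shen and Xiong (2026), on bounded-parameter networks with biases and arbitrary depth. They obtain an asymptotic minimax lower bound of order $\sigma^2(S-H)/n$, for $S$ parameters and $H$ scalable channels. Their upper bound is larger by a logarithmic factor.

Sharp global covering numbers do not settle whether such a factor is needed. A $d$-dimensional ball has entropy $d\log(1/\varepsilon)$ and yet has risk $d/n$. For the three-layer model we show that the logarithm is needed, and we identify the parameters that carry it. Klusowski and Barron (2017) give lower bounds in the different regime of unrestricted width, where the rates are nonparametric.

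Our lower bound is related to free-knot splines. Shen, Han and Han (2020) showed that a logarithm enters the univariate spline risk once there are enough knots to build a narrow bump. We use the same three-knot bump. Here it must be made to encode a constant fraction of all the parameters of a low-rank tensor, in the presence of weight sharing and overlapping patches.

Our upper bound starts from the classical reduction to a union of linear models (Birgé and Massart, 2001; see also Du et al., 2018). The difficulty is to pass to the population error without placing a logarithm on $KP$ or the weight bound in the leading term. Other borrowed tools are credited where they are used.

### 1.2 Notations

We write $[m]=\{1,\dots,m\}$, $\circ$ for the outer product, $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. For a test input $x$ and training inputs $x^1,\dots,x^n$, let
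$$\|f\|^2=\mathbb Ef(x)^2,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^nf(x^i)^2,\qquad \|f\|_\psi=\inf\{b>0:\mathbb Ee^{f(x)^2/b^2}\le2\}.$$
Constants $c,C,C_0,\dots$, and those hidden in $\lesssim$ and $\asymp$, depend only on $c_x$ and $C_x$ in Assumption 1. In particular, they do not depend on the order $N$.

## 2 Statistical formulation for nonlinear (compressed) CNNs

### 2.1 Model for three-layer CNNs

The input is an $N$th-order tensor with $D$ entries, identified with $x\in\mathbb R^D$. A kernel is a tensor of size $l_1\times\cdots\times l_N$ with all $l_j\ge2$, identified with $a\in\mathbb R^L$, where $L=\prod_jl_j$. We call its position $(1,\dots,1)$ the *corner*.

The convolution places the kernel at $M\le D$ distinct locations inside the input, with any stride. For a location $s$, let $U_s\in\mathbb R^{D\times L}$ be the isometry that moves a kernel to $s$ and pads it with zeros. Pooling partitions the locations into blocks $S_1,\dots,S_P$ of common size $Q=M/P$. With kernels $A=(a_1,\dots,a_K)\in\mathbb R^{L\times K}$, fully-connected weights $B\in\mathbb R^{K\times P}$ and activation $g$, the network is
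$$f_{A,B}(x)=\sum_{k=1}^K\sum_{p=1}^PB_{kp}\,\frac1Q\sum_{s\in S_p}g(\langle U_sa_k,x\rangle).\tag{1}$$
This is the nonlinear model formulated by Huang et al. (2021). We call $g$ a *rectifier* if $g(u)=\max(u,\gamma u)$ with $0\le\gamma<1$. The ReLU is the case $\gamma=0$.

### 2.2 Model for compressed CNNs

We regard $A$ as a tensor of size $l_1\times\cdots\times l_N\times K$ and require it to lie in one of the following sets $\mathcal A$.

| Design | Set $\mathcal A$ | Kernel parameters $d_A$ |
|---|---|---|
| Tucker | Tucker ranks at most $(R_1,\dots,R_N,R)$ | $R\prod_jR_j+\sum_jl_jR_j+RK$ |
| CP | CP rank at most $R$ | $R(\sum_jl_j+K)$ |
| Uncompressed | all tensors | $KL$ |

For the Tucker design we assume that $R_j\le l_j$, that $R\le K$, and that each of the $N+1$ ranks is at most the product of the others. The Tucker ranks of every nonzero tensor satisfy these conditions. For the CP design we assume $R\le\min(K,L)$.

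For $\Lambda>0$, the model is
$$\mathcal F=\{f_{A,B}:\ A\in\mathcal A,\ \max_k\|a_k\|_2\le1,\ \|B\|_1\le\Lambda\}.$$
For a rectifier, homogeneity makes these constraints equivalent to the path-norm bound $\sum_{k,p}|B_{kp}|\,\|a_k\|_2\le\Lambda$. Kernels may be arbitrarily close to one another, and no bound is placed on the individual CP factors.

## 3 Sample complexity analysis

We observe $y^i=f^*(x^i)+\xi^i$ for $i\in[n]$, with $f^*\in\mathcal F$. Since a minimizer need not exist for the CP design, a *least-squares estimator* means any measurable $\widehat f\in\mathcal F$ with
$$\sum_i\{y^i-\widehat f(x^i)\}^2\le\inf_{f\in\mathcal F}\sum_i\{y^i-f(x^i)\}^2+\sigma^2.\tag{2}$$

**Assumption 1.** (i) The vector $(x^1,\dots,x^n)$ is centered Gaussian, with covariance between $c_xI$ and $C_xI$ for some $0<c_x\le C_x$. Each $x^i$ has the same law $N(0,\Sigma)$ as the test input $x$.

(ii) For all $i\in[n]$ and $\lambda\in\mathbb R$, $\ \mathbb E(e^{\lambda\xi^i}\mid x^1,\dots,x^i,\xi^1,\dots,\xi^{i-1})\le e^{\lambda^2\sigma^2/2}$.

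These are the input and noise conditions of Huang et al. (2021), with a common marginal law for the inputs and with the noise condition in martingale form. The inputs may be dependent. Their third condition, on the spectrum of the convolution and pooling operator, is not needed.

**Theorem 1 (Upper bound).** *Let Assumption 1 hold, and let $g$ be 1-Lipschitz with $g(0)=0$. For $n\ge1$ and $t\ge0$, put*
$$d_t=KP+d_A\log(nDK)+t,\qquad \tau=\frac{d_t\log(en)}n .$$
*With probability at least $1-e^{-t}$, a least-squares estimator satisfies $\|\widehat f-f^*\|^2\lesssim\sigma^2d_t/n+\Lambda^2\tau$. If $g$ is a rectifier, then with the same probability*
$$\|\widehat f-f^*\|^2\lesssim\frac{\sigma^2d_t}n+\Lambda^2\min\{\tau,\ (KM)^3\tau^{4/3}\}.\tag{3}$$

The first bound is of a familiar type. The exponent $4/3$ in (3) makes the second term negligible for large $n$. The next theorem shows that the remaining term cannot be reduced.

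**Theorem 2 (Lower bound).** *Let Assumption 1(i) hold, and let the $\xi^i$ be i.i.d. $N(0,\sigma^2)$ and independent of the inputs. Let $g$ be a rectifier and $K\ge3$, and for the Tucker and CP designs let $R\ge2$. There are constants $c,C_0>0$ with the following property. If*
$$\nu:=n(1-\gamma)^2\Lambda^2/\sigma^2\ \ge\ C_0(DK)^{64},$$
*then for every estimator $\widetilde f$ there is $f^*\in\mathcal F$ such that*
$$\mathbb P\Big\{\|\widetilde f-f^*\|^2\ge c\,\sigma^2\,\frac{KP+d_A\log\nu}n\Big\}\ge\frac14 .$$

Theorem 2 applies to every $n$ once $\Lambda$ is large. Letting $\Lambda\to\infty$ shows that the minimax risk with unrestricted weights is infinite. Hence the linear theorem, which has no weight bound, cannot hold verbatim for rectifiers, whatever dimension is put in place of $d^c_{\mathcal M}$.

Let $\mathfrak M_K=\inf_{\widetilde f}\sup_{f^*\in\mathcal F}\mathbb E\|\widetilde f-f^*\|^2$ be the minimax risk with $K$ output channels.

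**Corollary 1 (Minimax rate).** *Consider the setting of Theorem 2, and put $T=\max\{\Lambda/\sigma,\ \sigma/((1-\gamma)\Lambda)\}$. If $n\ge C_0(DK)^{64}T^{12}$, then*
$$\mathfrak M_K\asymp\sigma^2\,\frac{KP+d_A\log n}n,$$
*and least squares attains this rate.*

For Tucker kernels, the role of $d^c_{\mathcal M}$ is therefore taken by
$$KP+\Big(R\prod_{j=1}^NR_j+\sum_{j=1}^Nl_jR_j+RK\Big)\log n .$$
The uncompressed design with $L=D$ and $P=Q=1$ is a fully-connected, bias-free network with $K\ge3$ hidden units. Its rate is $\sigma^2KD\log n/n$.

## 4 Implications for model redundancy

### 4.1 The $K/R$ ratio under nonlinear activations

With a linear activation and unrestricted weights, all values $K\ge R$ give the same function class (Huang et al., 2021, Corollary 1), and hence the same minimax risk. With a rectifier, each further channel adds $P+R\log n$ to the effective dimension.

**Corollary 2 (Cost of output channels).** *Consider a Tucker or CP design with $3\le R\le K$, and let $d_A^\circ$ be the value of $d_A$ at $K=R$. Under the conditions of Corollary 1,*
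$$\frac{\mathfrak M_K}{\mathfrak M_R}\asymp1+\Big(\frac KR-1\Big)\frac{RP+R^2\log n}{RP+d_A^\circ\log n}.$$

### 4.2 Applications to common block designs

Take a $3\times3$ window and $C_{\rm in}$ input channels, with $R\le C_{\rm in}\le4R$. We follow Huang et al. (2021) in modelling each block by a factorized kernel, so that the activation comes after the whole block.

**Standard bottleneck block.** The Tucker ranks are $(3,3,R,R)$, and $d_A^\circ=10R^2+C_{\rm in}R+18$.

**Depthwise separable block.** The CP rank is $R$, and $d_A^\circ=R(6+C_{\rm in}+R)$.

In both cases $d_A^\circ\asymp R^2$, so $\mathfrak M_K/\mathfrak M_R\asymp K/R$. For these blocks, the ratio measures the worst-case statistical price of a larger function class.

## 5 Conclusion and discussion

We have determined the minimax rate of three-layer rectifier CNNs with Tucker, CP or uncompressed kernels, up to constants that do not depend on the architecture. Every part of the parameter count appears in the rate, and the kernel part is multiplied by $\log n$.

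Several questions remain. The exponents in the threshold of Corollary 1 are large and have not been optimized, and we do not determine the exact rate below it. The lower bound does not cover $K\le2$, $R=1$ or smooth activations. It uses nearly cancelling kernels, so faster rates may hold when the kernels are well separated. Finally, we have not treated biases, deeper networks or the cost of computing (2).

## Appendix A: Technical proofs

The four lemmas used below are stated and proved in Section A.4. We write $\langle\xi,f\rangle_n=n^{-1}\sum_i\xi^if(x^i)$.

### A.1 Proof of Theorem 1

Since $|g(u)|\le|u|$, every $A$ with $\max_k\|a_k\|_2\le1$ satisfies
$$\|f_{A,B}\|\le\|f_{A,B}\|_\psi\lesssim\|B\|_1.\tag{A.1}$$
Hence $\|\widehat f-f^*\|^2\lesssim\Lambda^2$ always holds. We may therefore assume that $\tau$ is below a small constant.

**Step 1: a net for the kernels.** We use Theorem 2.6 and Lemma 2.15(b) of Zhang and Kileel (2023). Let $V$ be the image of a polynomial map $\mathbb R^d\to\mathbb R^m$ of degree at most $r$, intersected with the centered ball of radius $\rho$. For $0<\varepsilon\le\operatorname{diam}V$, their results give a Euclidean $\varepsilon$-net of $V$ with log-cardinality at most
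$$d\log(2\rho dm^{3/2}/\varepsilon)+\log\{2(4r)^{d+1}\}.$$

We apply this to $\mathcal A$, with $d=d_A\le3(DK)^2$, $m=LK$, $r=N+2\le D+1$ and $\rho=\sqrt K$. When $d_A\ge LK$, the volumetric bound for the whole ball suffices instead. Passing to a subset at most doubles the radius of a net. Thus $\{A\in\mathcal A:\max_k\|a_k\|_2\le1\}$ contains a net $\mathcal N$ of radius $n^{-2}D^{-1/2}$ with
$$\log|\mathcal N|\lesssim d_A\log(nDK).$$

Set $H=C_1d_t$, with $C_1$ so large that $H\ge2KP$ and $H\ge\log|\mathcal N|+t+2$. As $\tau$ is small, $n\ge H$.

**Step 2: a norm for the fully-connected weights.** Write $f^*=f_{A^*,B^*}$ and fix $\bar A\in\mathcal N$. For $w=(B,B')\in\mathbb R^{2KP}$, define
$$f_w=f_{\bar A,B}-f_{A^*,B'},\qquad\|w\|_\delta=\|f_w\|+\delta\|w\|_1.$$
The map $w\mapsto f_w$ is linear, and $\|\cdot\|_\delta$ is a norm for every $\delta>0$. By (A.1),
$$\|f_w\|_\psi\lesssim\delta^{-1}\|w\|_\delta.\tag{A.2}$$
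For a rectifier, Lemma A.2 with $W=2KM$ also gives
$$\|f_w\|_\psi\lesssim KM\,\|f_w\|^{1/4}\|w\|_1^{3/4}\le KM\,\delta^{-3/4}\|w\|_\delta.\tag{A.3}$$

Put $b^2=c_1/\tau$ with $c_1\le1$. Then $b^2\le n$, so $Hb^2\log b\le C_1c_1n$. For small $c_1$, the sample size condition of Lemma A.1 holds. Also $b\ge2$, since $\tau$ is small. Choose
$$\delta=C_2\tau^{1/2}\ \text{ in general},\qquad\delta=C_2\min\{\tau^{1/2},(KM)^{4/3}\tau^{2/3}\}\ \text{ for a rectifier}.$$
For large $C_2\ge1$, either (A.2) or (A.3) yields $\|f_w\|_\psi\le b\|w\|_\delta$. Note that $\delta^2\ge n^{-4/3}$.

The conclusions of Lemma A.1 now hold for all $\bar A\in\mathcal N$, outside an event of probability $|\mathcal N|e^{-H}$. Moreover, Assumption 1(ii) bounds the conditional expectation of $\exp\{(\xi^i)^2/(4\sigma^2)\}$ by $\sqrt2$. Chernoff's bound then gives
$$\sum_i(\xi^i)^2\le8\sigma^2n,\qquad\text{and similarly}\qquad\sum_i\|x^i\|_2^2\le8C_xnD,$$
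outside an event of probability $2e^{-n}$. The total failure probability is at most $3e^{-t-2}\le e^{-t}$. We work on the complement.

**Step 3: the basic inequality.** Write $\widehat f=f_{\widehat A,\widehat B}$. Let $\bar A\in\mathcal N$ be nearest to $\widehat A$, and take $w=(\widehat B,B^*)$. Then $\widehat f-f^*=f_w+e$, where the Lipschitz property gives $|e(x)|\le\Lambda n^{-2}D^{-1/2}\|x\|_2$. Consequently
$$\|e\|+\|e\|_n\lesssim\Lambda n^{-2},\qquad|\langle\xi,e\rangle_n|\lesssim\sigma\Lambda n^{-2}\le\sigma^2/n+\Lambda^2\delta^2.$$

By (2), $\|f_w+e\|_n^2\le2\langle\xi,f_w+e\rangle_n+\sigma^2/n$. The second conclusion of Lemma A.1 then gives
$$\|f_w\|_n^2\lesssim\sigma\sqrt{H/n}\,\|w\|_\delta+\sigma^2/n+\Lambda^2\delta^2.$$
The first conclusion and $\|w\|_1\le2\Lambda$ give $\|w\|_\delta\le2\|f_w\|_n+4\Lambda\delta$. Combining the two and solving the quadratic inequality, we obtain
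$$\|w\|_\delta^2\lesssim\sigma^2H/n+\Lambda^2\delta^2.$$
Since $\|\widehat f-f^*\|\le\|w\|_\delta+\|e\|$, both assertions follow. ∎

### A.2 Proof of Theorem 2

Put $\varepsilon=\nu^{-1/16}$. By taking $C_0\ge1$ large, we have $\varepsilon\le c(DK)^{-4}$ for a constant $c$ as small as we wish. Take a free family of size $(J,\kappa)$, as defined before Lemma A.3. Let $\Theta$ be the grid and $\varphi_{\theta,p}$ the functions of Lemma A.4.

**Step 1: reduction to a packing.** Let $m\le KP/2$. Suppose that $\mathcal I$ is a collection of at least two subsets of $\Theta\times[P]$ such that, with $\Gamma=\log|\mathcal I|$:

- each $I\in\mathcal I$ has at most $m$ elements and involves at most $J$ values of $\theta$;
- $|I\triangle I'|\ge m/4$ for distinct $I,I'\in\mathcal I$;
- $m\Gamma\le2(DK)^2/\varepsilon$.

Define
$$f_I=\mu\sum_{(\theta,p)\in I}\varphi_{\theta,p},\qquad\mu^2=\frac{\sigma^2\Gamma}{15nm}.$$
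By Lemma A.4(b), $f_I=f_{A,B}$ with at most $3J\le K$ nonzero kernels, each of norm at most one. By (F1), $A\in\mathcal A$. Using $\sigma/\{(1-\gamma)\sqrt n\}=\Lambda\varepsilon^8$ and $DK\le\varepsilon^{-1/4}$, we find
$$\|B\|_1\lesssim\frac{m\mu D^{5/4}\varepsilon^{-6}}{1-\gamma}\lesssim\Lambda\varepsilon^8(DK)^{9/4}\varepsilon^{-13/2}\le\Lambda\varepsilon^{1/2}.$$
As $\varepsilon$ is small, $f_I\in\mathcal F$.

Since $|I\triangle I'|\le2m\le KP$, Lemma A.4(a) gives
$$\mu^2m/8\le\|f_I-f_{I'}\|^2\le3\mu^2m\qquad(I\ne I').$$
The Kullback–Leibler divergence between the corresponding laws of the data is $n\|f_I-f_{I'}\|^2/(2\sigma^2)\le\Gamma/10$. Hence every test among these hypotheses has maximal error probability at least $1/4$. This follows from Fano's inequality when $|\mathcal I|\ge3$, because $1-1/10-\log2/\log3>1/4$. It follows from Pinsker's inequality when $|\mathcal I|=2$.

Apply this to the test that selects the $f_I$ nearest to $\widetilde f$. For some $I$, with probability at least $1/4$ under $f^*=f_I$,
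$$\|\widetilde f-f_I\|^2\ge\frac{\mu^2m}{32}=\frac{\sigma^2\Gamma}{480n}.\tag{A.4}$$

**Step 2: the fully-connected weights.** By Lemma A.3, there is a free family with $J=\lfloor K/3\rfloor$. Fix distinct $\theta_1,\dots,\theta_J\in\Theta$, and let $m=JP$. Greedily choose subsets of $\{\theta_1,\dots,\theta_J\}\times[P]$ whose symmetric differences have size at least $m/4$.

By Hoeffding's inequality, each choice excludes at most a fraction $e^{-m/8}$ of all subsets. The resulting collection has $m/8\le\Gamma\le m\le DK$. It satisfies the conditions of Step 1, with $\Gamma\gtrsim KP$.

**Step 3: the kernel parameters.** By Lemma A.3, there is a free family with $J\kappa\ge d_A/44$. Its grid satisfies $\varepsilon^{-\kappa}\le|\Theta|\le(2/\varepsilon)^\kappa$. Take disjoint sets $\Theta_1,\dots,\Theta_J\subset\Theta$, each of size $q=\lfloor|\Theta|/J\rfloor\ge\varepsilon^{-\kappa/2}$.

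A Hamming ball of radius $J/2$ in $\prod_j\Theta_j$ has at most $2^Jq^{J/2}$ elements. So there are at least $(\sqrt q/2)^J\ge\varepsilon^{-J\kappa/8}$ words at pairwise distance more than $J/2$. To a word $(\theta_1,\dots,\theta_J)$ associate the set $I=\{(\theta_j,1):j\in[J]\}$, and let $m=J$. Then
$$\tfrac18J\kappa\log(1/\varepsilon)\le\Gamma\le J\kappa\log(2/\varepsilon)\le2DK/\varepsilon,$$
where we used $\kappa\le L$. The conditions of Step 1 hold, with $\Gamma\gtrsim d_A\log\nu$.

Using the larger of the two values of $\Gamma$ in (A.4) proves the theorem. ∎

### A.3 Proofs of Corollaries 1 and 2

We have $T\ge1$ and $\nu\ge n/T^2$. The assumption on $n$ therefore gives $\nu\ge C_0(DK)^{64}$ and $\nu\ge n^{5/6}$. Theorem 2 yields the lower bound in Corollary 1.

The right side of (3) is at most $(1+t)^{4/3}$ times its value at $t=0$. Integrating the tail shows that (3) holds in expectation with $t=0$. Since $n\ge DK$, we have $d_0\asymp KP+d_A\log n$. The second term in (3) is dominated by the first provided that
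$$T^6(KM)^9d_0\log^4(en)\lesssim n.$$
Lemma A.3 implies $d_A\lesssim KL$, so $d_0\lesssim DK\log n$. The left side is thus at most a multiple of $T^6(DK)^{10}\log^5(en)\le\sqrt n\log^5(en)\lesssim n$. This proves Corollary 1.

For Corollary 2, apply Corollary 1 with $K$ and with $R$ output channels, and use $d_A=d_A^\circ+R(K-R)$. ∎

### A.4 Lemmas used in the proofs

**Lemma A.1 (Uniform bounds on a linear space).** *Let Assumption 1 hold, and let $H\ge1$ and $b\ge2$. Let $w\mapsto f_w$ be linear on a space of dimension at most $H$ with norm $\|\cdot\|_*$. Suppose that $\|f_w\|\le\|w\|_*$ and $\|f_w\|_\psi\le b\|w\|_*$. If $n\ge CHb^2\log b$, then with probability at least $1-e^{-H}$, for all $w$,*
$$\|f_w\|\le\|f_w\|_n+\tfrac12\|w\|_*,\qquad|\langle\xi,f_w\rangle_n|\le6\sigma\sqrt{H/n}\,\|w\|_*.$$

*Proof.* Fix $w$ with $\|w\|_*=1$. Put $Y=f_w(x)^2$ and $y_0=8b^2\log b>22$, and let $|\lambda|\le1/y_0$. If $Y\le y_0$, then $Y^2e^{|\lambda|Y}\le ey_0Y$. If $Y>y_0$, then
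$$Y^2e^{|\lambda|Y}\le32b^4e^{Y/(2b^2)}\le32e^{Y/b^2}.$$
Hence $\mathbb E(Y^2e^{|\lambda|Y})\le ey_0+64\le6y_0$. The inequality $e^u\le1+u+u^2e^{|u|}/2$ now gives $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{3\lambda^2y_0}$.

To handle dependence, we use Theorem 1(i) of Chen, Dafnis and Paouris (2015). It states that if the covariance of a centered Gaussian vector $(x^1,\dots,x^n)$ is at most $r$ times its block-diagonal part, then
$$\mathbb E\prod_iF_i(x^i)\le\prod_i\{\mathbb EF_i(x^i)^r\}^{1/r}$$
for nonnegative measurable $F_i$. Here we may take $r=C_x/c_x$. Thus
$$\mathbb E\exp\{\lambda n(\|f_w\|_n^2-\|f_w\|^2)\}\le\exp(3nr\lambda^2y_0),\qquad|\lambda|\le1/(ry_0).$$
For large $C$, Chernoff's bound shows that $|\|f_w\|_n^2-\|f_w\|^2|\le1/100$ with probability at least $1-2e^{-6H}$. On that event, $|\|f_w\|_n-\|f_w\||\le1/10$.

Successive conditioning gives $\mathbb E\exp\{\lambda n\langle\xi,f_w\rangle_n-\lambda^2\sigma^2n\|f_w\|_n^2/2\}\le1$ for all real $\lambda$. Therefore
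$$\mathbb P\big\{|\langle\xi,f_w\rangle_n|>\sigma\sqrt{24H/n},\ \|f_w\|_n^2\le2\big\}\le2e^{-6H}.$$

Take a $1/10$-net of the unit sphere of $\|\cdot\|_*$ with at most $21^H$ points. Both bounds hold throughout the net, except with probability $4\cdot21^He^{-6H}\le e^{-H}$. The supremum of a seminorm over the sphere is at most $10/9$ times its maximum over the net. This proves the second conclusion, and also gives $\|f_w\|_n\le2\|w\|_*$. Finally, comparing a unit vector $w$ with its nearest net point gives $\|f_w\|-\|f_w\|_n\le\frac1{10}+\frac1{10}+\frac2{10}<\frac12$. ∎

The next proof combines three known devices: the Hermite expansion of a network (as in Ge et al., 2018), the merging of nearby neurons (as in Chen et al., 2023), and a trace inequality that is a form of the Schur product bound of Vybíral (2020).

**Lemma A.2 (Tails of a rectifier network).** *Let $g$ be a rectifier, and let $f(x)=\sum_{j=1}^Wc_jg(\langle w_j,x\rangle)$ with $\|w_j\|_2\le1$. Then*
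$$\|f\|_\psi\lesssim W\|f\|^{1/4}\|c\|_1^{3/4}.$$

*Proof.* By scaling, assume $\|c\|_1=1$. Then $\|f\|_\psi\lesssim1$, so it suffices to treat $\eta:=\|f\|^{1/4}\in(0,1)$.

Write $x=\Sigma^{1/2}z$ with $z$ standard Gaussian, and use $g(u)=\frac{1+\gamma}2u+\frac{1-\gamma}2|u|$. This gives $f=\ell+f_0$, where $\ell$ is linear and
$$f_0=\sum_j\beta_j|\langle u_j,z\rangle|,\qquad\|u_j\|_2=1,\qquad\sum_j|\beta_j|\lesssim1.$$
The two parts are orthogonal by parity. Hence $\|f_0\|\le\eta^4$ and $\|\ell\|_\psi\lesssim\|\ell\|\le\eta$.

For $m\ge1$, two integrations by parts show that the coefficient $\alpha_m$ of $|\cdot|$ on the normalized Hermite polynomial of degree $2m$ satisfies
$$\alpha_m^2=\frac2{\pi(2m-1)^2}\binom{2m}m4^{-m}\gtrsim m^{-5/2}.$$
Take $m=\lceil\eta^{-12/5}\rceil$. Projecting $f_0$ on the Hermite polynomials of degree $2m$ gives
$$\sum_{i,j}\beta_i\beta_j\langle u_i,u_j\rangle^{2m}\le\alpha_m^{-2}\|f_0\|^2\lesssim\eta^2.\tag{A.5}$$

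Join $i$ and $j$ when $\langle u_i,u_j\rangle^2>1-\eta^2$, and let $G$ range over the connected components of this graph. Pairs in different components contribute to (A.5) at most a multiple of $e^{-m\eta^2}\le\exp(-\eta^{-2/5})\lesssim\eta^2$ in absolute value. Therefore the symmetric matrices
$$E_G=\sum_{j\in G}\beta_j\,u_j^{\otimes m}(u_j^{\otimes m})^\top$$
satisfy $\sum_G\|E_G\|_{\rm F}^2\lesssim\eta^2$. The matrix $E_G$ has rank at most $|G|$ and trace $\mu_G=\sum_{j\in G}\beta_j$. Thus $|\mu_G|\le\sqrt{|G|}\,\|E_G\|_{\rm F}$, and the Cauchy–Schwarz inequality gives $\sum_G|\mu_G|\lesssim\sqrt W\eta$.

Choose a representative $u_G$ in each component. Along an edge, $\min_\pm\|u_i\pm u_j\|_2\le2\eta$. Hence $\min_\pm\|u_j\pm u_G\|_2\le2W\eta$ for $j\in G$. Now write
$$f_0=\sum_G\mu_G|\langle u_G,z\rangle|+\sum_G\sum_{j\in G}\beta_j\big(|\langle u_j,z\rangle|-|\langle u_G,z\rangle|\big).$$
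The triangle inequality gives $\|f_0\|_\psi\lesssim\sqrt W\eta+W\eta$, as required. ∎

The lower bound needs many kernel entries that can be varied freely within $\mathcal A$. Khavari and Rabusseau (2021) use free entries in a similar way to bound pseudo-dimensions.

A **free family of size $(J,\kappa)$**, with integers $1\le J\le K/3$ and $\kappa\ge1$, is a pair of maps $a,v:[0,1]^\kappa\to[0,1]^L$ with the following properties.

- **(F1)** For any $\theta_1,\dots,\theta_J$, every $L\times K$ matrix with columns in $\operatorname{span}\{a(\theta_j),v(\theta_j):j\in[J]\}$ belongs to $\mathcal A$.
- **(F2)** The corner entries of $a(\theta)$ and $v(\theta)$ are $1$ and $0$, respectively, and some entry of $v(\theta)$ equals $1$.
- **(F3)** The coordinates of $\theta$ appear at $\kappa$ fixed positions of $a(\theta)$. In particular, $\kappa\le L$.

**Lemma A.3 (Existence of free families).** *Let $K\ge3$, and for the Tucker and CP designs let $R\ge2$. There is a free family with $J=\lfloor K/3\rfloor$, and there is one with $J\kappa\ge d_A/44$.*

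*Proof.* For $u>0$, put $J(u)=\max(1,\lfloor u/3\rfloor)\ge u/6$. Then $J(K)=\lfloor K/3\rfloor$. For the compressed designs, also $J(R)\le K/3$ and $J(R)+1\le R$.

Let $E$ be a set of at least two kernel positions that includes the corner. In the *coordinate family on $E$*, the kernel $a(\theta)$ equals $1$ at the corner, $\theta$ on the rest of $E$, and $0$ elsewhere. The kernel $v$ is the indicator of one fixed non-corner position of $E$. Then (F2) and (F3) hold with $\kappa=|E|-1\ge|E|/2$, and the span in (F1) has dimension at most $\min(|E|,J+1)$.

*Uncompressed design.* The coordinate family on all positions, with $J=J(K)$, has $J\kappa\ge KL/12$.

*CP design.* The coordinate family on $R$ positions, with $J=J(K)$, satisfies (F1), since all columns are combinations of $R$ fixed rank-one tensors. It has $J\kappa\ge RK/12$.

Next take $a(\theta)=(1,\theta^{(1)})\circ\cdots\circ(1,\theta^{(N)})$ with $\theta^{(j)}\in[0,1]^{l_j-1}$. Let $v$ be a fixed non-corner indicator and $J=J(R)$. The span in (F1) is generated by $J+1\le R$ rank-one tensors, so this family is free. It has $J\kappa\ge R\sum_jl_j/12$. One of the two families therefore has $J\kappa\ge d_A/24$.

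*Tucker design.* Let $\rho=\prod_jR_j\ge R$, and call $[R_1]\times\cdots\times[R_N]$ the box. Relabel the modes so that $R_1=\max_jR_j\ge2$. To verify (F1), it suffices to bound the rank in each mode. We use four families.

1. Take the coordinate family on $R$ positions of the box, with $J=J(K)$. It is free, and $J\kappa\ge RK/12$.

2. Take the coordinate family on the whole box, with $J=J(R)$. It is free because $J+1\le R$, and $J\kappa\ge R\rho/12$.

3. Put $r=\min(R_1-1,\rho/R_1)$. Take the coordinate family on the union of $r$ mode-1 fibers that meet the box, including the fiber through the corner. Let $J=J(R_1/r)$. The rank condition $R_1\le R\rho/R_1$ and $R\ge2$ give $R_1/r\le R$, so $J\le J(R)$. The mode-1 rank is at most $Jr+1\le R_1$. The rank in mode $j$, for $2\le j\le N$, is at most $R_j$ because of the support. The family is thus free, and $J\kappa\ge l_1R_1/12$.

4. Put $\kappa_4=\sum_{j\ge2}R_j(l_j-R_j)$, and omit this family if $\kappa_4=0$. Arrange $\theta\in[0,1]^{\kappa_4}$ into matrices $Z_j$ of size $(l_j-R_j)\times R_j$. Let $h^{(j)}_t$ be the $t$th column of $\binom{I}{Z_j}$, and let $e_t$ be the $t$th unit vector of $\mathbb R^{l_1}$. With $J=1$, set
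$$a(\theta)=\sum_{t=1}^{R_1}e_t\circ h^{(2)}_{\min(t,R_2)}\circ\cdots\circ h^{(N)}_{\min(t,R_N)},\qquad v(\theta)=e_2\circ h_1^{(2)}\circ\cdots\circ h_1^{(N)}.$$
The two tensors share their factor matrices and $R\ge2$, so (F1) holds. Their entries lie in $[0,1]$, and (F2) holds. The number $Z_j(i,t)$ is the entry of $a(\theta)$ whose index is $t$ in mode 1, $R_j+i$ in mode $j$, and $\min(t,R_{j'})$ in every other mode $j'$. This gives (F3).

If $R_j=1$, then $l_jR_j\le2R_j(l_j-R_j)$. A sum of integers that are at least two is at most their product, so $\sum_{j\ge2:R_j\ge2}R_j^2\le\rho$. Hence
$$d_A\le RK+R\rho+l_1R_1+2\kappa_4+\rho.$$
As $\rho\le R\rho/2$, the right side is at most $12+12+12+2+6=44$ times the largest of the products $J\kappa$. ∎

**Lemma A.4 (Nearly orthonormal bumps).** *Let $g$ be a rectifier, let $(a,v)$ be a free family, and let $0<\varepsilon\le c(DK)^{-4}$ for a small constant $c$. Put $h=\varepsilon^4$ and $\Theta=(\varepsilon\mathbb Z\cap[0,1])^\kappa$. For $\theta\in\Theta$, define*
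$$b_{\theta,s}(x)=\big(h|\langle U_sv(\theta),x\rangle|-|\langle U_sa(\theta),x\rangle|\big)_+,\qquad\varphi_{\theta,p}=\frac{\sum_{s\in S_p}b_{\theta,s}}{\|\sum_{s\in S_p}b_{\theta,s}\|}.$$

*(a) For any set of at most $KP$ indices $(\theta,p)$, the Gram matrix of the $\varphi_{\theta,p}$ has eigenvalues in $[1/2,3/2]$.*

*(b) Each $\varphi_{\theta,p}$ has the form (1), with the three kernels $a(\theta)/(2\sqrt L)$ and $\{a(\theta)\pm hv(\theta)\}/(2\sqrt L)$, and with $\|B\|_1\lesssim D^{5/4}\varepsilon^{-6}/(1-\gamma)$.*

*Proof.* Write $u=\langle U_sa(\theta),x\rangle$ and $z=\langle U_sv(\theta),x\rangle$. Both have variance at most $C_xL$, and $\operatorname{Var}u\ge c_x$.

*Norms.* Let $a_*\in[0,1]$ be the entry of $a(\theta)$ at a position where $v(\theta)$ equals one. By (F2), for every $\lambda$,
$$\|v(\theta)-\lambda a(\theta)\|_2^2\ge\lambda^2+(1-\lambda a_*)^2\ge1/2.$$
Hence $\operatorname{Var}(z\mid u)\ge c_x/2$. For a small constant $c'$, it follows that $\mathbb P(|z|\ge2c'\mid u)\ge1/2$ and $\mathbb P(|u|\le c'h)\gtrsim h/\sqrt L$. When both events occur, $b_{\theta,s}\ge c'h$. Since the bumps are nonnegative,
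$$\Big\|\sum_{s\in S_p}b_{\theta,s}\Big\|^2\ge\sum_{s\in S_p}\|b_{\theta,s}\|^2\gtrsim\frac{Qh^3}{\sqrt L}.\tag{A.6}$$

*Inner products.* Let $(\theta',s')\ne(\theta,s)$, with corresponding variables $u'$ and $z'$. We claim that the matrix with columns $U_sa(\theta)$ and $U_{s'}a(\theta')$ has a $2\times2$ minor of absolute value at least $\varepsilon$.

If $s=s'$, use the corner and a position at which $\theta$ and $\theta'$ differ. If $s\ne s'$, use the corners of the two patches. A corner is the coordinatewise minimum of its patch, so the two corners cannot each lie in the other patch. The submatrix is then triangular with unit diagonal. This proves the claim.

By the Cauchy–Binet formula, $\det\operatorname{Cov}(u,u')\ge c_x^2\varepsilon^2$. The density of $(u,u')$ is therefore at most a multiple of $1/\varepsilon$.

Put $Z=\max(|z|,|z'|)/\sqrt L$. On $\{Z\le h^{-1/8}\}$, the product $b_{\theta,s}b_{\theta',s'}$ is at most $Lh^{7/4}$, and it vanishes unless $|u|,|u'|\le\sqrt Lh^{7/8}$. This event contributes at most a multiple of $L^2h^{7/2}/\varepsilon$ to $\mathbb E(b_{\theta,s}b_{\theta',s'})$. The complement contributes at most
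$$Lh^2\,\mathbb E\big(Z^2\mathbf 1\{Z>h^{-1/8}\}\big)\le Lh^{7/2}\,\mathbb EZ^{14}\lesssim Lh^{7/2}.$$

The pooling blocks are disjoint. Hence, for $(\theta,p)\ne(\theta',p')$, these estimates and (A.6) give
$$0\le\mathbb E(\varphi_{\theta,p}\varphi_{\theta',p'})\lesssim\frac{Q^2L^2h^{7/2}/\varepsilon}{Qh^3/\sqrt L}=QL^{5/2}\varepsilon.$$
Since $PQ\le D$ and $L\le D$, this inner product is at most $1/(2KP)$ when $c$ is small. Gershgorin's theorem proves (a).

*Representation.* For all real $u$ and $z$,
$$g(u+hz)+g(u-hz)-2g(u)=(1-\gamma)(h|z|-|u|)_+.$$
By positive homogeneity, $\varphi_{\theta,p}$ has the form (1) with the stated kernels. By (A.6), its fully-connected weights satisfy
$$\|B\|_1=\frac{8Q\sqrt L}{(1-\gamma)\|\sum_{s\in S_p}b_{\theta,s}\|}\lesssim\frac{Q^{1/2}L^{3/4}\varepsilon^{-6}}{1-\gamma}\le\frac{D^{5/4}\varepsilon^{-6}}{1-\gamma}.$$
This proves (b). ∎
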